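# Minimax detection of a signal for $l_q^n$-balls with $l_p^n$-balls removed when $p$ is of order $\log n$

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* Primary 62G10; Secondary 62G20, 62C20.

*Key words and phrases:* minimax hypothesis testing, growing exponents, least favorable priors, infinitely divisible distributions.

## Abstract

A Gaussian vector $x=\xi+v\in R^n$ is used to test $v=0$ against $\|v\|_p\ge R_1$, $\|v\|_q\le R_2$. Ingster studied the minimax error for fixed exponents. We ask how the answer for finite $p$ turns into the very different answer for $p=\infty$, and we study the range $p\sim\kappa\log n$, $0<\kappa<\infty$.

We find the critical radius for arbitrary $q=q_n$. We find the sharp asymptotics of the error for all $q\le p$. We also find them for $\lim q/p>1$, except in a boundary case where the effective number of nonzero coordinates stays bounded.

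Without the outer ball the change is abrupt. It occurs at the root $\kappa^*=0.3733\ldots$ of $\kappa\log(2e/\kappa)=1$. Below $\kappa^*$ the asymptotics are Gaussian, and above it the error equals the error for $p=\infty$ up to $o(1)$.

For $q>p$ infinitely divisible asymptotics appear, which fixed exponents $q>p$ never produce. Along an explicit curve the limit is a composite Gaussian–Poisson testing problem. For $q=\infty$, $\kappa^*<\kappa<1/2$ and every sufficiently small level, there are radii for which no product prior is asymptotically least favorable.

## 1 Introduction

### 1.1 Setting

The observation is $x=\xi+v\in R^n$, where $\xi$ is standard Gaussian. The hypothesis $v=0$ is tested against
$$V_n=\{v:\ \|v\|_p\ge R_1,\ \|v\|_q\le R_2\}.$$
All four parameters may depend on $n$, and $q\in(0,\infty]$. Limits are taken as $n\to\infty$. Unless stated otherwise,
$$p/L\to\kappa\in(0,\infty),\qquad L=\log n .$$

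Fix $\alpha\in(0,1)$ and put
$$\beta_n(\psi,v)=E_v(1-\psi),\qquad \beta_n(\alpha)=\inf_{\psi:\,E_0\psi\le\alpha}\ \sup_{v\in V_n}\beta_n(\psi,v).$$
For a prior $\pi^n$, let $\beta_n(\alpha,P_{\pi^n})$ be the least second kind error against the corresponding mixture. Priors with $\pi^n(V_n)\to1$ are *asymptotically least favorable* if this error is $\beta_n(\alpha)+o(1)$.

There are two cases:

- **(I)** $q\le p$ and $R_1\le R_2$;
- **(II)** $q>p$ and $R_1n^{1/q-1/p}\le R_2\le R_1$.

For $q=p$ we allow $R_2=\infty$. Any other nonempty $V_n$ contains the sphere $\|v\|_p=R_1$, and so has the same asymptotics as the case $q=p$.

Define $k_0\ge1$, $b_0$ and $k(b)$ by
$$k_0^{1/p}b_0=R_1,\qquad k_0^{1/q}b_0=R_2,\qquad k(b)=(R_1/b)^p,$$
with $k_0=\infty$, $b_0=0$ if $q=p$. Call a vector *flat* if its nonzero coordinates have equal moduli. A flat vector with $\|v\|_p=R_1$ and $k$ nonzero coordinates lies in $V_n$ exactly when $k\le k_0$ in case (I), or $k\ge k_0$ in case (II).

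Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density, and let $\Phi(t_\alpha)=1-\alpha$. Define $H_t$ by $2n\Phi(-H_t)=t$, and put $H=H_1$, $T=\sqrt{2L}$. Then $T-H\to0$ and $n\Phi(-T)\to0$. We assume
$$R_1/H\to r\in(0,\infty),\qquad b_0/H\to a_0\in[0,r].$$
In case (II), $k_0\le n$ and hence $a_0>0$.

### 1.2 Discussion

For fixed exponents this problem was studied by Ingster (1997b), building on Ingster (1993, 1997a) and Suslina (1996); see also Ingster and Suslina (2003). The asymptotics are Gaussian for finite $p\le q$. For $p>q$ they can also be infinitely divisible or degenerate. Apart from degenerate cases with very few nonzero coordinates, a product of three-point measures is asymptotically least favorable.

Without the outer ball, the hardest signals have of order $\sqrt n$ nonzero coordinates for every fixed $p\in(2,\infty)$. For $p=\infty$ they have one. One might expect the sparsity to decrease continuously as $p$ grows with $n$, passing through the infinitely divisible regime.

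We show that it does not. The sparsity decreases to $n^{0.313\ldots}$ and then jumps to one, so the infinitely divisible regime is skipped. An outer ball with $q>p$ can exclude the single spike and so bring that regime back. Two well separated amplitudes can then be equally hard to detect, and this is what defeats product priors.

For $p\asymp\log n$ the $l_p$-norm and the $l_\infty$-norm are equivalent, so results on rates cannot see these effects. Chhor, Mukherjee and Sen (2022) give separation rates for $1\le p\le\infty$, with constants depending on $p$. Abdalla, Paouris and Vershynin (2026) study the order of the critical radius for general sets of directions. Kock and Preinerstorfer (2021) compare the consistency of tests based on different $p$-norms. Ditzhaus and Janssen (2017) describe the infinitely divisible limits for simple mixture alternatives. The scale $p\asymp\log n$ is also known from the fluctuations of $\|\xi\|_p$ (Paouris, Valettas and Zinn, 2017). We know of no earlier sharp minimax results for growing exponents.

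Several tools are borrowed. The function $\gamma$ below is the detection boundary of Ingster (1997a) and Donoho and Jin (2004). The test of Lemma 4.1 is a discrete form of the higher criticism of the latter paper. Truncation, and the comparison of Lévy measures by tangent inequalities, come from Ingster (1997b).

Section 2 states the results, and Sections 3–8 contain the proofs.

## 2 Main results

Put
$$\gamma(a)=\begin{cases}1/2-a^2,&0\le a\le1/2,\\(1-a)^2,&1/2\le a\le1,\end{cases}\qquad \rho(a)=ae^{\gamma(a)/\kappa},$$
and $\rho(a)=0$ for $a>1$. About $n^{\gamma(a)}$ coordinates of modulus $aH$ can be hidden in the noise, and their $l_p$-norm is about $\rho(a)H$. On $(0,1]$,
$$a\rho'(a)/\rho(a)=1-m(a)/\kappa,\qquad m(a)=2a\min(a,1-a).$$
So $\rho$ increases on $[0,1]$ if $\kappa\ge1/2$. If $\kappa<1/2$, it increases up to $a_-$, decreases up to $a_+$, and then increases to $\rho(1)=1$, where
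$$a_-=\sqrt{\kappa/2},\qquad a_+=\tfrac12(1+\sqrt{1-2\kappa}).$$

Note that $a_-H\sim\sqrt p$. The local maximum $\rho(a_-)=\sqrt{\kappa/(2e)}\,e^{1/(2\kappa)}$ decreases in $\kappa$ and equals 1 at $\kappa^*=0.3733\ldots$. For $\kappa^*\le\kappa<1/2$ define $a^*=a^*(\kappa)\in(a_+,1]$ by $\rho(a^*)=\rho(a_-)$.

We next define the limit problem. Fix $a\in(1/2,1]$. Let $Q_{u,c}$ be the law of an independent pair $(Z,\Pi)$, where $Z\sim N(u,1)$ and $\Pi$ is a Poisson process on $[0,\infty)$ with
$$E\,\Pi[0,t]=t+ct^{1-a},\qquad t>0.$$
For compact $\Theta\subset[0,\infty)^2$, let $B_a(\Theta)$ be the minimax second kind error at level $\alpha$ for testing $Q_{0,0}$ against $\{Q_{u,c}:(u,c)\in\Theta\}$. Put $B_a(\emptyset)=0$, and write $B_a(u,c)$ when $\Theta$ is one point.

The absolutely continuous part of $Q_{u,c}$ with respect to $Q_{0,0}$ has density
$$\Lambda_{u,c}=e^{uZ-u^2/2}\lim_{M\to\infty}e^{-cM^{1-a}}\prod_{t\in\Pi,\,t\le M}\bigl(1+c(1-a)t^{-a}\bigr).\tag{2.1}$$
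By the Hellinger formula for Poisson processes, $Q_{u,c}$ is continuous in $(u,c)$ in total variation, and for $a<1$ all these laws are equivalent.

Ingster's three types are the following special cases:

- Gaussian: $B_a(u,0)=\Phi(t_\alpha-u)$.
- Infinitely divisible: $B_a(0,c)$ with $a<1$. The Lévy tail of $\log\Lambda_{0,c}$ is proportional to $(e^t-1)^{-\tau}$, $\tau=1/a$.
- Degenerate: $B_1(0,c)=(1-\alpha)e^{-c}$.

Finally, put
$$G(b,v)=\frac{e^{bv}\,\Phi(H-b-v)}{2n},\qquad u_n(b)=k(b)\sqrt{G(b,b)},\qquad c_n(b)=k(b)\Phi(b-H).$$
For a sequence $b$ with $b/H\to a\in(0,1]$, define
$$\mathcal B_n(b)=\begin{cases}\Phi(t_\alpha-u_n(b)),&a\le1/2,\\ B_a(0,c_n(b)),&a>1/2.\end{cases}$$
Also put $D_n=(1-\alpha)\Phi(T-R_1)$.

### 2.1 The critical radius

Let $I=[a_0,\infty)$ in case (I) and $I=[0,a_0]$ in case (II). Put $r^*=\max_I\rho$.

**Theorem 1.** *Let $q=q_n$ be arbitrary. If $r<r^*$, then $\beta_n(\alpha)\to1-\alpha$. If $r>r^*$, then $\beta_n(\alpha)\to0$.*

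### 2.2 The case $q\le p$

**Theorem 2.** *Assume (I) and $r=r^*$. Put $\bar b=\max(b_0,\sqrt p)$ and $\bar a=\lim\bar b/H$.*

1. *If $\kappa\le\kappa^*$, $\bar a<1$ and $\rho(\bar a)\ge1$, then $\beta_n(\alpha)=\max\{D_n,\mathcal B_n(\bar b)\}+o(1)$.*
2. *Otherwise $\beta_n(\alpha)=D_n+o(1)$.*

No integrality assumption on $k_0$ is needed. The infinitely divisible type requires $\rho(1/2)>1$, so in case (I) it disappears at $p\sim\frac14\log_2n$.

**Corollary 2.1.** *Let $V_n=\{\|v\|_p\ge R_1\}$, with arbitrary radii $R_1>0$, and put $u_n=(eR_1^2/p)^{p/2}/\sqrt{2n}$. Then, up to $o(1)$,*
$$\beta_n(\alpha)=\begin{cases}\Phi(t_\alpha-u_n),&0<\kappa<\kappa^*,\\ \max\{\Phi(t_\alpha-u_n),\,D_n\},&\kappa=\kappa^*,\\ (1-\alpha)\Phi(\sqrt{2\log n}-R_1),&\kappa^*<\kappa\le\infty.\end{cases}$$

*Proof.* For finite $\kappa$, apply Theorems 1 and 2 along subsequences. Monotonicity in $R_1$ covers $r=0$ and $r=\infty$. For $\kappa=\infty$, the set $V_n$ is contained in the corresponding set with $p=L$, and the lower bound is (3.5) below with $k=1$. ∎

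Thus for $\kappa>\kappa^*$ separation in $l_p$ is asymptotically no harder than separation in $l_\infty$ with the same radius. This holds although the ratio of the two norms can be as large as $e^{1/\kappa}$, and $e^{1/\kappa^*}>14$.

### 2.3 The case $q>p$

For finite measures put $\langle\mu,\nu\rangle=\iint G\,d\mu\,d\nu$ and $\|\mu\|^2=\langle\mu,\mu\rangle$. This form is positive semidefinite, because
$$2nG(b,v)=\int_{-\infty}^He^{bx-b^2/2}e^{vx-v^2/2}\,d\Phi(x).$$

**Theorem 3.** *Assume (II), $r=r^*$ and $q/L\to\kappa'\in(\kappa,\infty]$. If $a_0=1$, assume also that $k_0\to\infty$.*

1. *Let $\kappa<\kappa^*$, or let $\kappa^*\le\kappa<1/2$ and $a_0<a^*$. Then $\beta_n(\alpha)=\mathcal B_n(\min(b_0,\sqrt p))+o(1)$.*

2. *Let $\kappa^*\le\kappa<1/2$ and $a_0>a^*$, or let $\kappa\ge1/2$ and $(\kappa,a_0)\ne(\frac12,\frac12)$. Then $\beta_n(\alpha)=\mathcal B_n(b_0)+o(1)$.*

3. *Let $\kappa^*\le\kappa<1/2$ and $a_0=a^*$. Suppose that $u_n(\sqrt p)\to u$ and $c_n(b_0)\to c$ in $[0,\infty]$. Then $\beta_n(\alpha)\to B_{a^*}(\Theta)$, where*
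$$\Theta=\{((1-s)u,\ s^\vartheta c):\ 0\le s\le1\},\qquad \vartheta=1+\frac{\kappa-m(a^*)}{\kappa'-\kappa}.$$
*Here $0\cdot\infty=0$, and points with an infinite coordinate are deleted.*

4. *Let $\kappa=a_0=1/2$. Let $\mathcal M_n$ be the set of finite measures on $[H/4,b_0+1]$ with $\int v^pd\mu\ge R_1^p$ and $\int v^qd\mu\le R_2^q$. For $q=\infty$ the last condition means that $\mu$ is supported in $[0,R_2]$. Then*
$$\beta_n(\alpha)=\Phi\Bigl(t_\alpha-\min_{\mathcal M_n}\|\mu\|\Bigr)+o(1).$$

In part 2 we have $a_0\le r^*\le1$, and the asymptotics are infinitely divisible when $1/2<a_0<1$. In part 3, $s$ is the share of $\|v\|_p^p$ placed near the larger amplitude.

If $q>p$ and $q/p\to1$, or if $q>p$, $a_0=1$ and $k_0$ is bounded, we claim only Theorem 1.

### 2.4 Failure of product priors

Call a sequence of priors *simple* if $\pi^n(V_n)\to1$ and each $\pi^n$ is of one of two kinds: a product of $n$ arbitrary measures on the line, or the uniform law on the signed permutations of one vector.

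**Theorem 4.** *Let $q=\infty$ and $\kappa^*<\kappa<1/2$. Every pair $(u,c)\in(0,\infty)^2$ occurs in part 3 of Theorem 3 for suitable radii. Moreover:*

1. *For every such pair and every $\alpha$, no simple sequence of priors supported on flat vectors is asymptotically least favorable. This excludes three-point product priors.*

2. *For every $\alpha$ below some $\alpha_0(\kappa)>0$ there is a pair $(u,c)$ such that all simple sequences satisfy*
$$\limsup\beta_n(\alpha,P_{\pi^n})\le 3/4<\lim\beta_n(\alpha).$$

## 3 Lower bounds

We pass to subsequences freely, so that numerical sequences have finite or infinite limits.

### 3.1 Two statistics

We use the standard relations
$$\frac{\varphi(s)}{\Phi(s)}=\max(-s,0)+O(1),\qquad -1\le(\log\Phi)''\le0.\tag{3.1}$$
Also $2n\varphi(H_t)\sim tH$ and $H_t=H-(\log t+o(1))/H$, locally uniformly in $t>0$. Hence, if $b/H\to a\in(1/2,1]$ and $y=O(1/L)$,
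$$\Phi(b-H_t)\sim t^{1-a}\Phi(b-H),\qquad c_n(be^y)\sim c_n(b)\,e^{(m(a)-\kappa)Ly}.\tag{3.2}$$
The value $u_n(b)$ for $0<a\le1/2$, and the value $c_n(b)$ for $1/2<a\le1$, are of the form
$$n^{\kappa\log(r/\rho(a))+o(1)}.\tag{3.3}$$

Let $\mu=\mu_n$ be nonzero finite measures on $[\eta H,\,H/2+o(H)]$, for some fixed $\eta>0$. Denote the total mass by $|\mu|$. Put $\ell_b(x)=e^{-b^2/2}\cosh bx$ and
$$w(x)=\frac1{n\|\mu\|}\int\ell_b(\min(|x|,H))\,\mu(db),$$
$$Z_n=\sum_i\bigl(w(x_i)-E_0w\bigr),\qquad N_n(t)=\#\{i:|x_i|\ge H_t\}.$$
When no $\mu$ is specified, $Z_n$ is an auxiliary $N(0,1)$ variable independent of $x$.

**Lemma 3.1.**

1. *$\sup w=w(H)\to0$, $nE_0w^2\to1$ and $|\mu|^2=o(n\|\mu\|^2)$.*

2. *Each coordinate contributes a nonnegative amount to $E_vZ_n$ and to $E_vN_n(t)-t$. The first contribution is at least $(1-o(1))\langle\mu,\delta_{|v_i|}\rangle/\|\mu\|$, uniformly for $|v_i|/H$ in compact subsets of $(0,0.6]$. The second is at least $(1-o(1))\Phi(|v_i|-H_t)$, uniformly for $|v_i|\ge H/4$.*

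3. *If the $P_v$-mean of $Z_n$ or of $N_n(t)$ tends to infinity, then so does that statistic, in probability. Suppose instead that $H-\|v\|_\infty\to\infty$, $E_vZ_n\to u<\infty$ and $E_vN_n(t_j)\to\lambda_j<\infty$ for $j\le l$. Then $(Z_n,(N_n(t_j))_j)$ converges in law to $(Z+u,(\Pi[0,\lambda_j])_j)$, where $(Z,\Pi)\sim Q_{0,0}$.*

This lemma is proved in Section 8.

### 3.2 Likelihood ratios

We use the minimax theorem for tests (Krafft and Witting, 1967) in the following form. For a simple hypothesis and an alternative that is compact in total variation, a minimax test and a least favorable prior exist. The test is most powerful against the corresponding mixture. Together with the Neyman–Pearson lemma this gives
$$B_a(\Theta)=\sup_{\lambda,\ h>0}\Bigl\{E_{Q_{0,0}}\min\Bigl(\int\Lambda_{u,c}\,d\lambda,\ h\Bigr)-h\alpha\Bigr\},\tag{3.4}$$
where $\lambda$ runs over finitely supported priors on $\Theta$.

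**Lemma 3.2.** *Let $\|\mu\|\to u<\infty$, $b/H\to a\in(1/2,1]$ and $k\Phi(b-H)\to c<\infty$. Under $\pi^n$ let the coordinates be independent and symmetric, with $|v_i|$ having law $(\mu+k\delta_b)/n$ on $(0,\infty)$ and the remaining mass at zero. Either component may be absent.*

*Then $\Lambda_n=dP_{\pi^n}/dP_0$ converges in law under $P_0$ to $\Lambda_{u,c}$. The convergence is joint for finitely many such priors with proportional measures $\mu$ and a common $a$.*

*Proof.* We have $\Lambda_n=\prod_i(1+z_1(x_i)+z_2(x_i))$, where
$$z_1=\frac1n\int(\ell_v-1)\,\mu(dv),\qquad z_2=\frac kn(\ell_b-1).$$

For $|x|\le H$ we have $z_1=\|\mu\|w-|\mu|/n$. Moreover,
$$0\le|\mu|-n\|\mu\|E_0w\le2\int\Phi(v-H)\,\mu(dv)=O(\|\mu\|w(H))\to0 .$$
There are $O_P(1)$ indices with $|x_i|>H$. For these, $|x_i|-H=O_P(1/H)$, and so
$$0\le z_1(x_i)+|\mu|/n\le\|\mu\|w(H)e^{H(|x_i|-H)}=o_P(1).$$
By Lemma 3.1 we get $\sum z_1=uZ_n+o_P(1)$, $\sum z_1^2=u^2+o_P(1)$ and $\max|z_1|=o_P(1)$. Therefore
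$$\sum\log(1+z_1)=uZ_n-u^2/2+o_P(1).$$

It remains to study $\sum\log(1+z_2/(1+z_1))$. Note that $k^2/n\to0$. By (3.1) and (3.2), locally uniformly in $t>0$,
$$z_2(H_t)=(1+o(1))\frac{k\varphi(H_t-b)}{2n\varphi(H_t)}-\frac kn\ \to\ c(1-a)t^{-a}.$$
By Lemma 3.1, $Z_n$ and the points $2n\Phi(-|x_i|)$ converge jointly to $(Z,\Pi)$. So the indices with $|x_i|\ge H_M$ give the product in (2.1).

Each remaining term is $z_2+O(z_2^2+|z_1z_2|)$. Since $E_0z_2=0$, (3.2) gives
$$nE_0[z_2;|x|<H_M]\to-cM^{1-a}.$$
By the identities (8.1) and (8.2) below,
$$nE_0[z_2^2;|x|<H_M]=\frac{(1+o(1))\,k^2\varphi^2(H_M-b)}{2n\varphi(H_M)(2b-H_M)}+o(1)\to\frac{c^2(1-a)^2}{2a-1}M^{1-2a}.$$
By the Chebyshev and Cauchy inequalities, the sum of the remaining terms is $-cM^{1-a}$ up to an error that vanishes in probability as $n\to\infty$ and then $M\to\infty$. The same pair $(Z,\Pi)$ serves for all the priors. ∎

A level $\alpha$ test has error at least $E_0\min(\Lambda,h)-h\alpha$ against a mixture with likelihood ratio $\Lambda$. So (3.4) and Lemma 3.2 give the following principle. If finitely many such priors satisfy $\pi^n(V_n)\to1$, and their limits $(u,c)$ form a set $\Theta$, then $\liminf\beta_n(\alpha)\ge B_a(\Theta)$.

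**Lemma 3.3.** *Let $b/H\to a\in(0,1]$ and $k=k(b)\to\infty$, with $k\le k_0$ in case (I) and $k\ge k_0$ in case (II). Then $\beta_n(\alpha)\ge\mathcal B_n(b)+o(1)$.*

*Proof.* We may assume that the relevant value $u_n(b)$ or $c_n(b)$ has a finite limit. Put $k'=k-k^{2/3}$ in case (I), $k'=k+k^{2/3}$ in case (II), and $b'=R_1k'^{-1/p}$. Since $b'-b=o(1/H)$, the limit does not change.

Apply Lemma 3.2 to the prior defined by $k'\delta_{b'}$. It has $k''=k'+O_P(\sqrt k)$ nonzero coordinates. Change their moduli to $R_1k''^{-1/p}$. The new vector lies in $V_n$ with probability tending to one. It has moved by $O_P(H/p)=o_P(1)$ in Euclidean norm, so the mixture has moved by $o(1)$ in total variation. ∎

For bounded $k$ we use a result of Ingster (1997a), restated in Section 3 of Ingster (1997b). The minimax error over the vectors with exactly $k$ nonzero coordinates, all of modulus $b$, is
$$(1-\alpha)\Phi(T-b)^k+o(1).\tag{3.5}$$

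### 3.3 The lower bounds in Theorems 1–3

*Theorem 1.* In case (I) with $r<1$, use (3.5) with $k=1$. Otherwise take $a\in I$ with $\rho(a)>r$. Then $a\le r$, so $0<a<1$. Put $b=\max(b_0,aH)$ in case (I) and $b=\min(b_0,aH)$ in case (II). If $k(b)\to\infty$, use Lemma 3.3 and (3.3). If $k(b)$ is bounded, we are in case (II), and (3.5) applies with $\lceil k(b)\rceil$ coordinates.

*Theorem 2 and parts 1, 2 of Theorem 3.* If $\rho(a)=r$ and $b/H\to a<1$, then $k(b)=n^{\gamma(a)+o(1)}\to\infty$. So Lemma 3.3 and (3.5) give the bounds.

*Part 3 of Theorem 3.* If $u+c=\infty$, Lemma 3.3 suffices. Otherwise fix $s\in(0,1)$ and a small $\epsilon>0$. In Lemma 3.2 take
$$\mu=(1-s+2\epsilon)\,k(\sqrt p)\,\delta_{\sqrt p},\qquad b=b_0s^{-1/(q-p)},\qquad k=(1-\epsilon)s\,k(b).$$
Both masses tend to infinity. Hence, in probability,
$$\|v\|_p^p/R_1^p\to1+(2-s)\epsilon,\qquad \|v\|_q^q/R_2^q\to1-\epsilon .$$
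For $q=\infty$ the outer constraint holds surely. Thus $\pi^n(V_n)\to1$.

By (3.2) the limit point is $((1-s+2\epsilon)u,\ (1-\epsilon)s^\vartheta c)$. Take a fine finite grid of values of $s$, let $\epsilon\to0$, and use continuity in total variation.

*Part 4 of Theorem 3.* Fix $\lambda\in(1,\kappa'/\kappa)$. Obtain $\nu^\epsilon$ from a measure $\nu$ by multiplying its points by $e^{-\epsilon/p}$ and its mass by $e^{\lambda\epsilon}$. For the measures considered here, this operation multiplies
$$\int v^pd\nu\ \text{ by }e^{(\lambda-1)\epsilon},\qquad\int v^qd\nu\ \text{ by }e^{(\lambda-q/p)\epsilon},\qquad\langle\mu,\nu\rangle\ \text{ by }e^{O(\epsilon)}.\tag{3.6}$$
The last claim holds because $\partial_v\log G=O(H)$ by (3.1).

Let $\mu$ minimize the norm on $\mathcal M_n$; we may assume that $\|\mu\|$ is bounded. Use the product prior defined by $\mu^\epsilon$. The summands of $\|v\|_p^p/R_1^p$ are independent and at most $(1+1/b_0)^p/k_0=n^{-1/4+o(1)}$. By Chebyshev's inequality the inner constraint holds with probability tending to one.

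The same argument handles the outer constraint if $\kappa'<\infty$. If $\kappa'=\infty$, use Markov's inequality, or the support condition when $q=\infty$. Now apply Lemma 3.2 and let $\epsilon\to0$.

## 4 Preparations for the upper bounds

Call a test *monotone* if it is nondecreasing in each $|x_i|$. Since $|x_i|$ increases stochastically with $|v_i|$, the error of a monotone test is nonincreasing in each $|v_i|$. It is therefore enough to consider $v\in S_n=V_n\cap\{\|v\|_p=R_1\}$.

For such $v$, the weights $\omega_i=|v_i|^p/R_1^p$ sum to one. Zero coordinates are omitted from all sums. The outer constraint reads
$$\sum\omega_i(|v_i|/b_0)^{q-p}\le1,\tag{4.1}$$
or $|v_i|\le b_0$ if $q=\infty$. By Jensen's inequality,
$$\sum\omega_i\log(|v_i|/b_0)\ \begin{cases}\ge0,&q<p,\\ \le0,&q>p.\end{cases}\tag{4.2}$$

### 4.1 Localization

For $J\subset[0,\infty)$ put
$$\Omega(J)=\sum_{i:\,|v_i|/H\in J}\omega_i\bigl(1+|\log(|v_i|/H)|\bigr).$$

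**Lemma 4.1.** *There are monotone tests $\chi_n\ge\mathbf 1\{\|x\|_\infty>T\}$ with $E_0\chi_n\to0$ and the following property. Call a sequence $v\in S_n$ **hidden** if $\liminf\beta_n(\chi_n,v)>0$. For a hidden sequence,*
$$\|v\|_\infty\le T+O(1),\qquad\sum\Phi(|v_i|-T)=O(1).\tag{4.3}$$
*Moreover, if $J$ is closed and $\rho<r$ on $J$, then $\Omega(J)=O(n^{-\epsilon})$ for some $\epsilon>0$.*

*Proof.* For integers $1\le j\le H$ put $C_j=\#\{i:|x_i|>j\}$ and $e_j=2n\Phi(-j)\ge1$. Reject if $\|x\|_\infty>T$, or if $C_j>e_j+L\sqrt{e_j}$ for some $j$. The size is at most $o(1)+H/L^2$. The acceptance probability is at most $\prod\Phi(T-|v_i|)$, which gives (4.3).

The variance of $C_j$ is at most its mean. So if $E_vC_j-e_j\ge2L\sqrt{e_j}$, the test accepts with probability at most $L^{-2}+2/L$. Hence, for a hidden sequence and large $n$,
$$\#\{i:|v_i|\ge aH\}\,\bigl(\Phi(aH-j)-2\Phi(-j)\bigr)\le2L\sqrt{e_j}.$$
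The choice $j=\lfloor\min(2a,1)H\rfloor$ gives
$$\#\{i:|v_i|\ge aH\}\le n^{\gamma(a)+o(1)},\qquad 0<a\le1.$$

Coordinates below $\eta H$ contribute at most $n^{1+\kappa\log(\eta/r)+o(1)}$ to $\Omega$. This is a negative power of $n$ for small $\eta$.

Each point of $J\cap[\eta,1]$ lies in an open interval $(a',a'')$ with $a'>0$ and $a''e^{\gamma(a')/\kappa}<r$. That interval contributes at most $n^{\gamma(a')+\kappa\log(a''/r)+o(1)}$, again a negative power. Finitely many such intervals cover $J\cap[\eta,1+\eta']$ for some $\eta'>0$. By (4.3) there are no larger coordinates. ∎

### 4.2 The tests

Say that a sequence $v$ *carries* $(u,c)\in[0,\infty]^2$ if, after some of its coordinates are set to zero,
$$\liminf E_vZ_n\ge u,\qquad\liminf E_vN_n(t)\ge t+ct^{1-a}\quad(t>0),\tag{4.4}$$
and, in case $u+c<\infty$, also $H-\|v\|_\infty\to\infty$. When only pairs with $c=0$ are involved, the parameter $a$ plays no role.

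**Lemma 4.2.** *Let $\Theta$ be compact and $\epsilon>0$. There are monotone tests $\psi_n\ge\chi_n$, with limiting size in $[\alpha,\alpha+\epsilon]$, such that:*

*(a) $\limsup\beta_n(\psi_n,v)\le B_a(\Theta)+\epsilon$ if $v$ carries a point of $\Theta$ or a point with an infinite coordinate;*

*(b) $\beta_n(\psi_n,v)\le(1-\alpha)\Phi(T-\|v\|_\infty)+o(1)$ for every $v$.*

*Proof.* Let $\Theta\ne\emptyset$. Take a finite net of $\Theta$ in total variation. Approximate a minimax test, in $L_1$ under the net and under $Q_{0,0}$, by a function of $Z$ and $N=(\Pi[0,t_j])_{j\le l}$, where $0<t_1<\dots<t_l$. This shows that, for a suitable grid, observing only $(Z,N)$ increases the minimax error by an arbitrarily small amount. Shifting $\Theta$ by $(\epsilon',0)$, with small $\epsilon'>0$, also changes all errors by arbitrarily little. So we may assume that $u>0$ on $\Theta$.

Let $\varrho_j$ be the ratio of the means of the $j$-th increment of $N$ under $Q_{u,c}$ and $Q_{0,0}$. Concavity of $t^{1-a}$ gives $\varrho_1\ge\dots\ge\varrho_l\ge\varrho_{l+1}:=1$. The likelihood ratio of $(Z,N)$ is proportional to
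$$e^{uZ}\prod_j(\varrho_j/\varrho_{j+1})^{N_j}.$$
Every mixture of these ratios is strictly increasing in $Z$ and nondecreasing in $N$. So the minimax test has the form $\mathbf 1\{Z>g(N)\}$, with $g$ finite and nonincreasing, and has size $\alpha$. If $\Theta=\emptyset$, take any grid and $g=t_\alpha$.

Let $\psi_n$ reject if $\chi_n=1$, or $Z_n>g((N_n(t_j))_j)$, or $N_n(t_l)>M$. For a large constant $M$ the size is as stated.

In (a), monotonicity allows us to set the chosen coordinates to zero. If $E_vZ_n$ or $E_vN_n(t_l)$ tends to infinity, the error tends to zero. Otherwise Lemma 3.1 gives a limit law for the statistics. By (4.4) this law stochastically dominates the law of $(Z,N)$ under $Q_{u,c}$. This proves (a).

In (b) we may take $v=(\|v\|_\infty,0,\dots,0)$. Acceptance implies that $|x_1|\le T$, and that $Z_n\le g$ holds at the point $(0,x_2,\dots,x_n)$. These events are independent, and the probability of the second tends to $1-\alpha$. ∎

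Multiplying $\psi_n$ by $\alpha/(\alpha+2\epsilon)$ restores the level and adds at most $2\epsilon/\alpha$ to the error. Since $\psi_n\ge\chi_n$, only hidden sequences need to be examined.

### 4.3 A tangent inequality

Let $b/H\to a\in(0,1]$. If $a\le1/2$, build $Z_n$ from $\mu=\delta_b$ and put $K(v)=G(b,v)/\sqrt{G(b,b)}$. If $a>1/2$, fix $t$ and put $K(v)=\Phi(v-H_t)$. Write
$$y_i=\log(|v_i|/b),\qquad F(y)=e^{-py}K(be^y)/K(b).$$
For any set $W$ of indices,
$$\sum_WK(|v_i|)=k(b)K(b)\sum_W\omega_iF(y_i).\tag{4.5}$$
Here $k(b)K(b)=u_n(b)$ if $a\le1/2$, and $k(b)K(b)\sim c_n(b)t^{1-a}$ if $a>1/2$.

**Lemma 4.3.** *Let $a<1/2$ or $m(a)\ne\kappa$. For small $\delta>0$, not depending on $t$, and uniformly in $|y|\le\delta$,*
$$(1+o(1))F(y)\ge1+dy,\qquad\text{where } d=(m(a)-\kappa+o(1))L .$$
*If $a<1/2$, this holds with $d=b^2-p$. If $m(a)<\kappa$, then $F$ is convex and decreasing on $[-\delta,\delta]$ for large $n$.*

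This lemma is proved in Section 8. We always take $d=b^2-p$ when $a<1/2$.

Suppose that $W\subset\{i:|y_i|\le\delta\}$ and
$$\liminf\sum_W\omega_i(1+dy_i)\ge1.\tag{4.6}$$
By (4.5) and Lemma 3.1, the restriction of $v$ to $W$ then satisfies (4.4). The pair is $(\lim u_n(b),0)$ if $a\le1/2$, and $(0,\lim c_n(b))$ if $a>1/2$. If $ae^\delta<1$, the condition on $\|v\|_\infty$ also holds, so $v$ carries this pair.

### 4.4 The upper bound in Theorem 1

Let $r>r^*$, and suppose that a hidden sequence exists. Since $\rho$ is upper semicontinuous, $\rho<r$ on a closed neighborhood $J$ of $I$. So $\Omega(J)\to0$.

If $a_0=0$, then $J=[0,\infty)$, which contradicts $\sum\omega_i=1$. If $a_0>0$, the terms of (4.2) that belong to $J$ sum to $o(1)$. The other terms have total weight $1-o(1)$, and their logarithms are bounded away from zero and have the wrong sign. This contradicts (4.2).

So no subsequence is hidden, and $\sup_{V_n}\beta_n(\chi_n,v)\to0$. Theorem 1 is proved.

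## 5 Upper bounds for $q\le p$

Here $r=r^*\ge1$. If $T-R_1\to\infty$, then $D_n\to1-\alpha$ and there is nothing to prove. So let $R_1\ge T-C$.

In part 1 of Theorem 2, apply Lemma 4.2 to the pair associated with $b=\bar b$ in Section 4.3. Take $\Theta=\emptyset$ if that pair is infinite, and also in part 2.

Let $v$ be hidden. If $R_1-\|v\|_\infty\to0$, then (b) bounds the error by $D_n+o(1)$. So assume that $\|v\|_\infty\le R_1-\eta$ for a fixed $\eta>0$. We claim that, for small $\delta'>0$,
$$\Omega([1-\delta',\infty))=o(1/L).\tag{5.1}$$

If $r>1$, this follows from Lemma 4.1. Let $r=1$ and $\delta'\le\kappa/12$. For the coordinates in question, $s_i=R_1-|v_i|$ lies in $[\eta,\kappa H/6]$. Also
$$\omega_i\le e^{-ps_i/R_1}\le e^{-\kappa Hs_i/3},\qquad \Phi(|v_i|-T)\ge\Phi(-C-s_i)\ge e^{-s_i^2}/C' .$$
Hence $\omega_i\le C'e^{-\kappa\eta H/6}\,\Phi(|v_i|-T)$. Summing and using (4.3) proves (5.1).

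Together with Lemma 4.1, this gives
$$\Omega(J)=o(1/L)\quad\text{for every closed $J$ such that $\rho<r$ on $J\setminus\{1\}$}.\tag{5.2}$$

In part 2, the only maximizer of $\rho$ on $I$ is 1, and $\rho<1$ just to the left of 1. So (5.2) applies to a neighborhood of $I$. This is impossible, as in Section 4.4, and part 2 follows.

In part 1, the maximizers are $\bar a\in[a_-,a_+)$ and possibly 1. Either $\bar a=a_-<1/2$ or $m(\bar a)>\kappa$, so Lemma 4.3 applies to $b=\bar b$.

If $\bar b=\sqrt p$, then $d=0$. Otherwise $\bar b=b_0$ and $d\ge0$, and $\sum\omega_iy_i\ge0$ by (4.2). In both cases
$$\sum_i\omega_i(1+dy_i)\ge1 .$$
By (5.2), the terms with $y_i>\delta$ sum to $o(1)$. If $\bar a=a_-$, so do the terms with $y_i<-\delta$. If $\bar a>a_-$, those terms are negative, because $d\to+\infty$.

Thus (4.6) holds for $W=\{i:|y_i|\le\delta\}$. Part (a) of Lemma 4.2 now bounds the error by $\mathcal B_n(\bar b)+\epsilon+o(1)$. Theorem 2 is proved.

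## 6 Upper bounds for $q>p$

Let $v$ be hidden. By (4.1),
$$\sum_{|v_i|>b_0+1}\omega_i\le(1+1/b_0)^{-(q-p)}\to0.\tag{6.1}$$
These coordinates will always be set to zero. If $a_0=1$ and $c_n(b_0)$ is bounded, then $H-b_0\to\infty$, because $k_0\to\infty$. So the condition on $\|v\|_\infty$ in the definition of carrying will hold whenever it is needed.

*Parts 1 and 2.* Let $b$ be the amplitude in the statement. Then $a=\lim b/H$ is the only maximizer of $\rho$ on $I$, and Lemma 4.3 applies with $d\le0$. Either $d=0$ or $b=b_0$. So (4.2) gives $\sum\omega_i(1+dy_i)\ge1$.

Put $W=\{i:|y_i|\le\delta,\ |v_i|\le b_0+1\}$. A term with $|v_i|>b_0+1$ is at most $\omega_i$, so these terms are controlled by (6.1). The other terms outside $W$ belong to a closed set on which $\rho<r$. Their sum is $O(Ln^{-\epsilon})$ by Lemma 4.1. Hence (4.6) holds, and Lemma 4.2 gives the bound.

*Part 3.* Build $Z_n$ from $\delta_{\sqrt p}$ and put
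$$W_1=\{i:|\log(|v_i|/\sqrt p)|\le\delta\},\qquad W_2=\{i:b_0e^{-\delta}\le|v_i|\le b_0+1\}.$$
By Lemma 4.1 and (6.1), these sets have total weight $1-o(1)$. Let $s_n=\sum_{W_2}\omega_i\to s$.

On $W_1$, apply (4.5) and Lemma 4.3 with $b=\sqrt p$ and $d=0$. This gives $\liminf E_vZ_n\ge(1-s)u$.

If $s=0$, set the coordinates of $W_2$ to zero. If $s>0$, take $b=b_0$. By (4.1) and Jensen's inequality,
$$\frac1{s_n}\sum_{W_2}\omega_iy_i\le y^*:=\frac{\log(1/s_n)}{q-p}=O(1/L).$$
Since $m(a^*)<\kappa$, the function $F$ is convex and decreasing. Therefore, by (3.2),
$$\sum_{W_2}\omega_iF(y_i)\ge s_nF(y^*)\to s^\vartheta .$$
So $v$ carries $((1-s)u,s^\vartheta c)$, and Lemma 4.2 applies.

*Part 4.* Build $Z_n$ from a minimizer $\mu$. Since $\mathcal M_n$ is convex, $\langle\mu,\nu\rangle\ge\|\mu\|^2$ for all $\nu\in\mathcal M_n$.

Let $\nu=\sum\delta_{|v_i|}$, summed over $H/3\le|v_i|\le b_0+1$. By Lemma 4.1 and (6.1), its $p$-th moment is $(1-o(1))R_1^p$. By (3.6), $\nu^\epsilon\in\mathcal M_n$ for large $n$, and so $\langle\mu,\nu\rangle\ge e^{-O(\epsilon)}\|\mu\|^2$.

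Since $\epsilon$ is arbitrary, Lemma 3.1 shows that $v$ carries $(\lim\|\mu\|,0)$. Lemma 4.2 completes the proof of Theorem 3.

## 7 Product priors: proof of Theorem 4

Choose $R_1$ so that $u_n(\sqrt p)=u$. Then $r=\rho(a_-)$. The function $\rho$ is strictly increasing near $a=a^*\in(1/2,1)$. By (3.3) and continuity, there is $R_2=b_0\sim aH$ with $c_n(b_0)=c$. So every pair $(u,c)$ occurs. Here $\vartheta=1$, and $\Theta$ is the segment of points $((1-s)u,sc)$.

### 7.1 Reduction to one point of the segment

Put
$$X(v)=R_1^{-p}\sum_i|v_i|^p\,\mathbf 1\{H/2<|v_i|\le b_0\}.$$
This function is invariant under signed permutations. Under a product prior it is a sum of independent terms in $[0,1/k_0]$, and $k_0\to\infty$. So for a simple sequence of priors, along a subsequence, $\min(X,1)$ converges in probability to a constant $s$. If the priors are supported on flat vectors, then $s\in\{0,1\}$.

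Take any $v\in V_n$ with $\min(X(v),1)\to s$. Decrease the moduli of its coordinates one at a time, starting with those not exceeding $H/2$, until the vector reaches $S_n$. The new vector has $X\to s$. If it is hidden, it carries $((1-s)u,sc)$ by Section 6. Lemma 4.2, applied to this single point, gives
$$\limsup\beta_n(\alpha,P_{\pi^n})\le B_a((1-s)u,sc)\tag{7.1}$$
along the subsequence.

Now suppose that $B_a(\Theta)$ equals the error at one point of $\Theta$. Then a minimax test is most powerful against that point. The log-likelihood ratio has no atoms, since it has a Gaussian component or an infinite Lévy measure. So the most powerful test is unique, and it must be minimax.

At either endpoint of $\Theta$, the most powerful test uses only one of $Z$ and $\Pi$. Its error at the other endpoint is $1-\alpha$, which exceeds its error at its own endpoint. Hence
$$B_a(\Theta)>\max\{B_a(u,0),B_a(0,c)\}.$$
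With (7.1) this proves part 1.

### 7.2 Small levels

Take $(u,c)=(\sqrt M,M^a)$, and divide the points of $\Pi$ by $M$. The null intensity becomes $M$. Under the alternative with index $s$, which we denote by $Q_s$,
$$Z\sim N((1-s)\sqrt M,1),\qquad \Pi\text{ has intensity }M(1+sf),\qquad f(t)=(1-a)t^{-a}.$$

The value $\max_sB_a((1-s)u,sc)$ is continuous in $M$. It tends to $1-\alpha$ as $M\to0$ and to 0 as $M\to\infty$. For $\alpha<1/4$, choose $M=M(\alpha)$ so that this value is $3/4$. Since $\Phi(t_\alpha-\sqrt M)\le3/4$, we have $M\to\infty$ as $\alpha\to0$. By (7.1), it remains to show that $B_a(\Theta)>3/4$ for small $\alpha$.

Suppose that $B_a(\Theta)=3/4$ along a sequence $\alpha\to0$. Let $y$ be a maximizing value of $s$; we may assume $y\to y_0$. Let $Y$ be the log-likelihood ratio of $Q_y$ to the null law. By Section 7.1 there is a threshold $h$ such that
$$Q_s(Y\le h)\le3/4\quad\text{for all }s,\quad\text{with equality at }s=y.\tag{7.2}$$

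Under $Q_s$ the variable $Y$ has mean $Me_y(s)$ and variance $M\sigma_y^2(s)$, where
$$e_y(s)=(1-y)(1-s)-\tfrac12(1-y)^2+\int_0^\infty\bigl[(1+sf)\log(1+yf)-yf\bigr]dt,$$
$$\sigma_y^2(s)=(1-y)^2+\int_0^\infty(1+sf)\log^2(1+yf)\,dt .$$
The integrals converge because $1/2<a<1$. Both functions are affine in $s$ and continuous on $[0,1]^2$, and the second is positive.

The variable $Y$ is infinitely divisible, and the third moment of its Lévy measure is at most $M\int(1+f)\log^3(1+f)\,dt=O(M)$. So Lyapunov's theorem gives, uniformly in $s$,
$$Q_s(Y\le h)=\Phi\bigl(g(s)/\sigma_y(s)\bigr)+o(1),\qquad g(s)=\frac{h-Me_y(s)}{\sqrt M}.$$
Put $z=\Phi^{-1}(3/4)>0$. Then (7.2) yields
$$g(s)\le z\sigma_y(s)+o(1),\qquad g(y)=z\sigma_y(y)+o(1).$$

In particular, $g(s)-g(y)=\sqrt M\,(e_y(y)-e_y(s))$ is bounded above. So $e_{y_0}(y_0)\le e_{y_0}(s)$ for all $s$. But
$$e_0(0)-e_0(1)=1,\qquad e_1(1)-e_1(0)=\int f\log(1+f)\,dt>0.$$
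Hence $0<y_0<1$.

Since $g$ is affine, $g(y)=(1-y)g(0)+yg(1)$. In the limit we obtain
$$\sigma_{y_0}(y_0)\le(1-y_0)\sigma_{y_0}(0)+y_0\sigma_{y_0}(1).$$
However, $\sigma_{y_0}$ is the square root of a nonconstant affine function, so it is strictly concave. This contradiction proves Theorem 4.

**Remark 7.1.** The theorem also covers product priors on the cube $\|v\|_\infty\le R_2$ that satisfy only the moment constraint $E\|v\|_p^p\ge R_1^p$. By Chebyshev's inequality, such priors concentrate on the set in which $R_1^p$ is replaced by $(1-k_0^{-1/3})R_1^p$. That set has the same pair $(u,c)$.

## 8 Proofs of Lemmas 3.1 and 4.3

Direct calculation gives, uniformly in $b,v,y\ge0$,
$$E_0[\ell_b\ell_v;\,|x|\le y]=\tfrac12e^{bv}\Phi(y-b-v)+O(1),\tag{8.1}$$
$$\varphi(y-b)\varphi(y-v)=e^{bv}\varphi(y-b-v)\varphi(y).\tag{8.2}$$

*Proof of Lemma 3.1.* Let $b$ lie in the support of $\mu$, and let $v/H$ lie in a compact subset of $(0,0.6]$. Then $nG(b,v)\to\infty$ uniformly. This is clear if $b+v\le H$. Otherwise $bv\ge0.19H^2$ and $b+v-H\le0.11H$ for large $n$, and it follows again. In particular $|\mu|^2=o(n\|\mu\|^2)$, and so $n(E_0w)^2\to0$.

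For $b,b'$ in the support, (8.2) and (3.1) give
$$\frac{\ell_b(H)\ell_{b'}(H)}{n^2}\asymp\frac{e^{bb'}\varphi(H-b-b')}{nH}=o(G(b,b')),$$
because $b+b'-H\le o(H)$. Integrating over $\mu\times\mu$ shows that $w(H)\to0$. By (8.1),
$$nE_0w^2=1+O\Bigl(\frac{|\mu|^2}{n\|\mu\|^2}\Bigr)+w(H)^2\to1.$$
This proves part 1.

The contributions in part 2 are nonnegative by stochastic monotonicity. The function $\ell_v$ is the likelihood ratio of $|x|$. So, for one coordinate, (8.1) gives
$$E_vw-E_0w\ge\frac1{n\|\mu\|}\int\bigl(nG(b,v)-O(1)\bigr)\mu(db).$$
This is the first bound. The second holds because $t/n=o(\Phi(H/4-H_t))$.

For part 3, use the quantile coupling $|x_i|\ge|\xi_i'|$, where the $\xi'_i$ are standard Gaussian and the pairs are independent. The differences $\Delta_i=w(x_i)-w(\xi_i')$ lie in $[0,w(H)]$. Their sum has mean $E_vZ_n$ and variance at most $w(H)E_vZ_n$. Hence
$$Z_n=\sum_i\bar w_i+(1+o_P(1))E_vZ_n+o_P(1),\qquad \bar w_i=w(\xi_i')-E_0w.$$
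By part 1, $\sum\bar w_i$ is asymptotically $N(0,1)$. The variance of $N_n(t)$ is at most its mean. This proves the claims about infinite means.

In the finite case, let $A_i=\sum_j\zeta_j\mathbf 1\{|x_i|\ge H_{t_j}\}$, with real $\zeta_j$. Then $\max_iP(A_i\ne0)\to0$ and $\sum_iP(A_i\ne0)=O(1)$. Moreover,
$$Ee^{\mathrm i(\zeta\bar w_i+A_i)}=Ee^{\mathrm i\zeta\bar w_i}+E(e^{\mathrm iA_i}-1)+O\bigl(w(H)P(A_i\ne0)\bigr).$$
The product over $i$ therefore converges to the product of the required Gaussian and Poisson characteristic functions. ∎

*Proof of Lemma 4.3.* Let $a<1/2$. For small $\delta$, $\Phi(H-b-be^y)\to1$ uniformly in $|y|\le\delta$. So
$$(1+o(1))F(y)=\exp\bigl(b^2(e^y-1)-py\bigr)\ge1+(b^2-p)y .$$

In general put $v=be^y$. By (3.1), $vK'(v)/K(v)$ equals $v\min(b,H-v)+O(H)$ if $a\le1/2$. It equals $v\max(H-v,0)+O(H)$ if $a>1/2$. Since $H^2\sim2L$, in both cases
$$(\log F)'(y)=\bigl(m(a)-\kappa+O(|y|)+o(1)\bigr)L,\qquad(\log F)''(y)=O(L).$$
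Let $m(a)\ne\kappa$ and let $\delta$ be small. Then $F'$ has the sign of $m(a)-\kappa$ on $[-\delta,\delta]$. Also $F''/F=((\log F)')^2+(\log F)''$ is positive there for large $n$, because its first term is of order $L^2$. So $F$ is convex, and the inequality holds with $d=F'(0)$. ∎

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). *On the geometry of Gaussian mean shift detection.* arXiv:2611.14264.

Chhor, J., Mukherjee, R. and Sen, S. (2022). *Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates.* arXiv:2211.08580.

Ditzhaus, M. and Janssen, A. (2017). *Detectability of nonparametric signals: higher criticism versus likelihood ratio.* arXiv:1709.07264.

Donoho, D. and Jin, J. (2004). *Higher criticism for detecting sparse heterogeneous mixtures.* Ann. Statist., v. 32, 962–994.

Ingster, Yu.I. (1993). *Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III.* Math. Methods Statist., v. 2, 85–114, 171–189, 249–268.

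Ingster, Yu.I. (1997a). *Some problems of hypothesis testing leading to infinitely divisible distributions.* Math. Methods Statist., v. 6, 47–69.

Ingster, Yu.I. (1997b). *Minimax detection of a signal for $l_q^n$-balls with $l_p^n$-balls removed.* Preprint, Weierstrass Institute, Berlin.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer, New York.

Kock, A.B. and Preinerstorfer, D. (2021). *Consistency of p-norm based tests in high dimensions: characterization, monotonicity, domination.* arXiv:2103.11201.

Krafft, O. and Witting, H. (1967). *Optimale Tests und ungünstigste Verteilungen.* Z. Wahrsch. verw. Gebiete, v. 7, 289–302.

Paouris, G., Valettas, P. and Zinn, J. (2017). *Random version of Dvoretzky's theorem in $\ell_p^n$.* Stochastic Process. Appl., v. 127, 3187–3227.

Suslina, I.A. (1996). *Extreme problems arising in minimax detection of a signal for $l_q$-ellipsoids with a removed $l_p$-ball.* Zapiski Nauchn. Seminar. POMI, v. 228, 312–332 (in Russian).
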